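# Linear Bandits on Ellipsoids: The Price of an Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear bandits on an ellipsoid when the learner knows neither the norm of the parameter $\theta$ nor the noise level $\sigma$. For known $\sigma$, Zhang, Hadiji and Combes obtained the optimal regret $O(\sigma d\sqrt T+d\|\theta\|_A)$, wherever the ellipsoid is centered. We determine, up to constant factors, which guarantees $a\sigma+b\|\theta\|_A$ are achievable when $\sigma$ is unknown and the law of the noise may depend on the action.

If the noise has $p\ge2$ moments and the origin is interior to the ellipsoid, the smallest $a$ is of order $d\sqrt T+T^{1/p}\sqrt{dT/b}$. In fixed dimension, regret of order $(\sigma+\|\theta\|_A)\sqrt T$ is therefore achievable if and only if $p\ge4$. If the origin is not interior, a further term $Tb^{1/p-1}$ appears and no finite number of moments suffices. For subgaussian noise on a centered ellipsoid, the known-$\sigma$ guarantee survives if and only if $\log T=O(d^2)$. Our algorithm attains these bounds without knowing the tails of the noise.

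## 1 Introduction

### 1.1 Model

A learner plays $T$ rounds on the ellipsoid
$$\mathcal X=\{x\in\mathbb R^d:\|x-c\|_{A^{-1}}\le1\},$$
where $d\ge2$, $A$ is positive definite and $\|u\|_M=\sqrt{u^\top Mu}$. In round $t$ it picks $x_t\in\mathcal X$, possibly at random, and sees $y_t=x_t^\top\theta+z_t$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\mathrm{gap}_\theta(x_t),\qquad \mathrm{gap}_\theta(x)=\max_{x'\in\mathcal X}(x'-x)^\top\theta .$$

The tails of the noise are described by a strictly increasing function $\Phi$ on $[0,\infty)$ such that $\Phi(0)=0$, $\Phi(1)=1$ and $x\mapsto\Phi(\sqrt x)$ is convex. The noise has *level* $\sigma>0$ if, conditionally on everything that precedes $y_t$, including $x_t$ and the learner's random draws,
$$\mathbb E z_t=0,\qquad \mathbb E\,\Phi(|z_t|/\sigma)\le1 .$$

Put $L=\Phi^{-1}$, so that $L(\lambda x)\le\sqrt\lambda L(x)$ for $\lambda\ge1$. By Jensen's inequality, the variance is at most $\sigma^2$, and the largest of $n$ noise values has expected size at most $\sigma L(n)$. The two main examples are:

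- *$p$ moments*, with $p\ge 2$: $\Phi(x)=x^p$ and $L(n)=n^{1/p}$;
- *subgaussian noise*: $\Phi(x)=(e^{x^2}-1)/(e-1)$, and $L(n)$ is of order $\sqrt{\log n}$.

We assume that standard Gaussian noise has a finite level $\gamma$. In the examples one can take $\gamma=\sqrt p$ and $\gamma=2$.

A pair $(a,b)$ is *achievable* if a single algorithm satisfies
$$R_T\le a\sigma+b\|\theta\|_A$$
for every $\theta$, every $\sigma$ and every noise of level $\sigma$. We write $a^\star(b)$ for the infimum of such $a$.

Replacing $(x,c,\theta)$ by $(A^{-1/2}x,A^{-1/2}c,A^{1/2}\theta)$ reduces the problem to $A=I$. All algorithms and proofs use these coordinates, with $B=\|\theta\|$. The letter $C$ denotes a universal constant whose value may change from line to line.

### 1.2 Our contribution

The E2TC algorithm of Zhang et al. (2025) learns $\|\theta\|_A$ but takes $\sigma$ as an input. We ask what it costs to remove this input. Let $\mu=1-\|c\|_{A^{-1}}$, which is positive exactly when the origin is interior to $\mathcal X$. For $b$ between a constant multiple of $d$ and $T/50$, we prove that
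$$
a^\star(b)\asymp
\begin{cases}
d\sqrt T+L(T)\sqrt{dT/b}&\text{if }\mu>0,\\[2pt]
d\sqrt T+L(T)\sqrt{dT/b}+L(b)\,T/b&\text{if }\mu\le0 .
\end{cases}
\tag{1}
$$
The constants depend only on $\gamma$ and, in the first case, on $\mu$. The lower bound is Theorem 2.1, and the upper bounds are Theorems 3.2 and 3.4.

With $p$ moments and fixed $d$, the best exponent $\alpha$ in a bound $R_T\lesssim(\sigma+\|\theta\|_A)T^\alpha$ is as follows.

| | $\sigma$ known | $\sigma$ unknown, origin interior | $\sigma$ unknown, origin not interior |
|---|---|---|---|
| $2\le p<4$ | $1/2$ | $(p+2)/(3p)$ | $p/(2p-1)$ |
| $p\ge4$ | $1/2$ | $1/2$ | $p/(2p-1)$ |

Zhang et al. observe that translating a centered ellipsoid does not make the problem harder. The table shows that this depends on knowing $\sigma$: without it, a translation can cost a power of $T$.

For subgaussian noise on a centered ellipsoid, we obtain
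$$R_T=O\Big(\sigma d\sqrt T+\Big(d+\frac{\log T}{d}\Big)\|\theta\|_A\Big),$$
and the term $\log (T)/d$ cannot be removed.

Two further results locate the source of these costs. If $\sigma$ is known, finite variance is enough for regret $O(\sigma d\sqrt T+d\|\theta\|_A)$ (Proposition 2.4). The same bound holds with $\sigma$ unknown if the origin is interior and the noise sequence does not depend on the actions (Proposition 3.3).

### 1.3 Where the fourth moment comes from

Here is the heuristic behind (1). Consider a learner that has seen no noise and may spend regret $b\|\theta\|$. Moving along the boundary has quadratic cost, so it can stay at distance $\sqrt{b/T}$ from its favorite action in every round.

A unit change of $\theta$ in a typical tangent direction then changes its mean rewards by $\sqrt{bT/d}$ in total absolute value. The environment can carry this whole change in one outlier, which may never appear. Such an outlier is compatible with the level $\sigma\approx\sqrt{bT/d}/L(T)$, and the deceived learner has regret of order $T$. For $b=\sqrt T$ and fixed $d$, this level is $T^{3/4-1/p}$. The regret $T$ is within the allowance $\sigma\sqrt T$ exactly when $p\ge4$.

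If the origin is not interior, some optimal actions have mean reward zero. Near such an action, reversing the sign of $\theta$ changes the mean rewards only to second order, and small moves lose their advantage.

### 1.4 Related Work

**Different settings.** We allow martingale noise whose law depends on the action, as in Abbasi-Yadkori et al. (2011). Our hard instances are ordinary stochastic bandits in which each action has its own fixed reward law. Zhang et al. (2025) take the $z_t$ to be independent. Proposition 3.3 treats noise that is independent of the actions.

**Regret upper bounds.** Gales et al. (2022) and Zhang et al. (2025) adapt to $\|\theta\|$ for known $\sigma$. Wang (2026) and Gopalan (2027) obtain $O(d\sqrt T)$ regret, without logarithms, on every compact action set. Zhu et al. (2026) separate the noise term from the burn-in term for Gaussian Thompson sampling.

The noise-adaptive methods of Zhao et al. (2023) and Jun and Kim (2024) are given an upper bound on the range or the subgaussian parameter. The heavy-tailed methods of Shao et al. (2018) and Tajdini et al. (2025) are given a moment bound. We know of no earlier characterization of the regret on an ellipsoid when no such bound is given.

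**Regret lower bounds.** Hiding a change of mean in a rare outlier is a classical device (Bubeck et al., 2013). With finitely many arms, Hadiji and Stoltz (2023) use it to prove a trade-off for an unknown range. Genalti et al. (2024) use it to rule out free adaptation to an unknown moment bound. Our term $L(b)T/b$ is the counterpart of those results. The new phenomenon is that curvature removes this term exactly when the origin is interior, leaving $L(T)\sqrt{dT/b}$.

**Techniques.** Small perturbations of a greedy action appear in Abernethy et al. (2008) and, in the form used here, in Deshpande and Montanari (2012). We tune them by a running sum of squares, as in Duchi et al. (2011), and clip at the scale seen so far, following Cutkosky (2019). Fitting a vector to one-dimensional estimates is standard in robust statistics (Lugosi and Mendelson, 2019).

**Related problems.** Lattimore (2017) gives a scale-free finite-armed algorithm under a known bound on the kurtosis. Our fourth-moment condition allows arbitrarily large kurtosis. Lumbreras and Tomamichel (2024) study noise on the sphere that is known to vanish near the optimal action.

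## 2 Regret lower bound

The first inequality below is the known $d\sqrt T$ bound, restated for achievable pairs. The other two measure the price of not knowing $\sigma$. Each compares a noiseless problem with one that looks identical until an outlier occurs.

**Theorem 2.1.** *Let $(a,b)$ be achievable, with $d\le b\le T/50$. Then*
$$a\ge\frac{d\sqrt T}{15\gamma}\qquad\text{and}\qquad a\ge\frac{L(T)}{640}\sqrt{\frac{dT}{b}} .$$
*If the origin is not interior to $\mathcal X$, then also $a\ge L(b)T/(160\,b)$.*

Fix an algorithm achieving $(a,b)$. For a unit vector $g$, let $\mathbb E_0$ refer to the noiseless problem with parameter $\theta_0=g$. This problem has every level $\sigma>0$, so
$$\mathbb E_0\sum_t\mathrm{gap}_{\theta_0}(x_t)\le b. \tag{2}$$

**Lemma 2.2.** *Let $v$ be a unit vector with $v\perp g$ or $v=-g$, and put $\delta(x)=2x^\top v$. Let $s>0$ and $q:\mathcal X\to[0,1]$ be such that $\delta=0$ wherever $q=0$, and*
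$$\mathbb E_0\sum_tq(x_t)\le\frac14,\qquad q(x)\,\Phi\Big(\frac{|\delta(x)|}{s\,q(x)}\Big)\le1\quad\text{whenever }q(x)>0 .$$
*Then $a\ge T/(20s)$.*

**Proof.** Let $\theta_1=g+2v$. Define a second problem in which action $x$ pays $x^\top\theta_0+W$, where $W=\delta(x)/q(x)$ with probability $q(x)$ and $W=0$ otherwise. The mean reward is $x^\top\theta_1$. By convexity,
$$\mathbb E\,\Phi\big(|W-\mathbb EW|/(2s)\big)\le\mathbb E\,\Phi(|W|/s)\le1,$$
so the noise has level $2s$.

Run the algorithm on both problems with the same random draws. The runs coincide until the first nonzero $W$, and the probability that there is one is at most $\mathbb E_0\sum_tq(x_t)\le1/4$. By (2) and Markov's inequality, with probability at least $1/2$ the runs coincide and $\sum_t\mathrm{gap}_{\theta_0}(x_t)\le4b$.

For every action $x$,
$$\mathrm{gap}_{\theta_0}(x)+\mathrm{gap}_{\theta_1}(x)\ge\|\theta_0\|+\|\theta_1\|-\|\theta_0+\theta_1\|\ge1+\sqrt5-2\sqrt2>2/5 .$$
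The regret on the second problem is therefore at least $T/5-2b$. It is also at most $2as+3b$. Since $5b\le T/10$, the claim follows. ∎

**Proof of Theorem 2.1.** For the first two bounds, choose $g$ such that $c\in\mathbb Rg$, and let $P$ be the orthogonal projection on $g^\perp$. Then $\|Px\|\le1$ on $\mathcal X$.

*First bound.* We use the Bayesian argument of Deshpande and Montanari (2012). Take standard Gaussian noise and $\theta\sim\mathcal N(0,\tau^2P)$. On $g^\perp$, the posterior covariance is $(\tau^{-2}I+D)^{-1}\succeq\tau^2I-\tau^4D$, where the projected design matrix $D$ has trace at most $T$. The posterior mean thus has expected squared norm at most $\tau^4T$, so each round has expected reward at most $\tau^2\sqrt T$.

Also $\mathbb E\|\theta\|\ge\tau\sqrt{2(d-1)/\pi}$. Hence
$$a\gamma\ge(T-b)\,\mathbb E\|\theta\|-\tau^2T^{3/2}\ge\tfrac34\tau T\sqrt{d-1}-\tau^2T^{3/2}.$$
The choice $\tau=\frac38\sqrt{(d-1)/T}$ gives $a\gamma\ge\frac9{64}(d-1)\sqrt T\ge d\sqrt T/15$.

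*Second bound.* We have $\|Px\|^2\le1-(g^\top(x-c))^2\le2\,\mathrm{gap}_{\theta_0}(x)$. By (2), some vector $v$ in an orthonormal basis of $g^\perp$ satisfies
$$\mathbb E_0\sum_t\delta(x_t)^2\le\frac{8b}{d-1}\le\frac{16b}d .$$
Set
$$Q=\frac{128\,b}{d},\qquad q(x)=\frac1{8T}+\frac{\delta(x)^2}{Q},\qquad s=\frac{\sqrt{8TQ}}{L(T)}=\frac{32\sqrt{bT/d}}{L(T)} .$$
Then $q\le1$, because $|\delta|\le2$ and $b\ge d$, and $\mathbb E_0\sum_tq(x_t)\le1/4$. Moreover $|\delta|/q\le\sqrt{Q/q}$, and $\Phi(\sqrt y)/y$ is nondecreasing in $y$. Therefore
$$q\,\Phi\Big(\frac{|\delta|}{sq}\Big)\le q\,\Phi\Big(\frac{\sqrt{Q/q}}{s}\Big)\le\frac1{8T}\Phi\Big(\frac{\sqrt{8TQ}}s\Big)=\frac18 ,$$
and Lemma 2.2 applies.

*Third bound.* Since $\|c\|\ge1$ and $d\ge2$, there is a unit vector $g$ with $g^\top c=-1$. Take $v=-g$, so that $\delta(x)=2\,\mathrm{gap}_{\theta_0}(x)\in[0,4]$. Set $q=\delta/(8b)$ and $s=8b/L(b)$. Then (2) gives $\mathbb E_0\sum_tq(x_t)\le1/4$, and $q\,\Phi(\delta/(sq))=qb\le1/2$. Lemma 2.2 applies again. ∎

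**Remark 2.3 (Committing is costly).** Suppose the algorithm also plays suboptimal actions in at most $b$ rounds, on average, on noiseless problems. Apply Lemma 2.2 with $c\in\mathbb Rg$, $v\perp g$, $q(x)=\mathbf 1\{x\ne c+g\}/(4b)$ and $s=8b/L(b)$. This gives $a\ge L(b)T/(160b)$ even when $c=0$. Exploring along the axes and then committing therefore cannot attain (1) in general, whatever estimate of $\sigma$ is used.

The last two bounds of Theorem 2.1 are not caused by heavy tails alone. The following extension of the guarantee of Zhang et al. is proved in Appendix B.

**Proposition 2.4.** *Let $\Phi(x)=x^2$. On every ellipsoid, there is an algorithm that uses $\sigma$ and satisfies $R_T\le6\sigma d\sqrt T+3d\|\theta\|_A$.*

## 3 The ENC algorithm

We now present ENC (Explore-Never-Commit). Its inputs are $\mathcal X$, $T$ and a budget $b\in[d,T]$. It uses neither $\sigma$ nor $\Phi$. We first assume that the origin is interior to $\mathcal X$, and remove this assumption in Section 3.3.

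### 3.1 Algorithm description

**Warm-up.** A *sweep* plays $c+e_j$ and $c-e_j$ for each basis vector $e_j$. It returns the vector of the $d$ half-differences of rewards, which has mean $\theta$. Each sweep has regret $2dB$. ENC starts from the average of $\lceil b/d\rceil$ sweeps.

**Probes.** Let $\hat\theta$ be the current estimate, $\hat B=\|\hat\theta\|$ and $g=\hat\theta/\hat B$. If $\hat B=0$, let $g$ be any unit vector. A *probe* has an intensity $\pi\in(0,1]$ and is attached to a subspace $V$ of dimension $m$. It draws $u$ uniformly from the unit sphere of $V$ and returns $u$ together with a number $r$. Below, $n$ is the number of probes in the current call.

- *Tangent probe* ($V=g^\perp$, $m=d-1$). Play the two actions $c+\sqrt{1-\pi}\,g\pm\sqrt\pi\,u$, observe $y^\pm$, and set
$$r=\frac mn\cdot\frac{y^+-y^-}2 .$$
- *Radial probe* ($V=\mathbb Rg$, $m=1$; used only in Section 3.3). With probability $1-\pi$, play nothing and set $r=0$. Otherwise play $c\pm u$, observe $y^\pm$, and set
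$$r=\frac1{n\sqrt\pi}\Big(\frac{y^+-y^-}2-u^\top\hat\theta\Big).$$

**Estimation.** The routine `Estimate` estimates the projection $h$ of $\theta-\hat\theta$ on $V$. Its intensity starts at a floor $\underline\pi$ and grows with the residuals it sees.

Let $\mathcal N$ be a $1/2$-net of the unit sphere of $V$ with at most $5^m$ points. Let $\kappa=\mathbb E|u^\top f|$, which is the same for every unit vector $f\in V$. Define two vectors indexed by $\mathcal N$:
$$\varphi(u)=\Big(\frac{\operatorname{sign}(u^\top f)}{m\kappa}\Big)_{f\in\mathcal N},\qquad Jv=(f^\top v)_{f\in\mathcal N}.$$

> **Routine `Estimate`**$(\hat\theta,n,\text{type of probe})$
>
> 1. Set $\underline\pi=b/\sqrt{nT}$ and $w_0=\underline\pi\hat B$.
> 2. For $i=1,\dots,n$:
>    - set $\pi_i=\min(1,w_{i-1}/\hat B)$, or $\pi_i=1$ if $\hat B=0$;
>    - perform a probe of intensity $\pi_i$ and receive $(u_i,r_i)$;
>    - let $\tilde r_i$ be $r_i$ clipped to $[-2w_{i-1},2w_{i-1}]$, and set $w_i=(w_{i-1}^2+r_i^2)^{1/2}$.
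> 3. Set $G=\sum_i\tilde r_i\varphi(u_i)/\sqrt{\pi_i}$ and return $\hat h\in\arg\min_{v\in V}\|G-Jv\|_\infty$.

> **Algorithm ENC**$(b)$
>
> 1. Let $\hat\theta$ be the average of $\lceil b/d\rceil$ sweeps. Set $n_0=\lceil\varepsilon^{-4}\sqrt{bT}\rceil$.
> 2. For epochs $k=0,1,\dots$, with $n_k=2^kn_0$, until time runs out:
>    - (a) set $\hat h=$ `Estimate`$(\hat\theta,n_k,\text{tangent})$;
>    - (b) play $c+g$ for $n_k$ rounds, let $\bar y$ be the mean reward, and set $\displaystyle\hat\theta\leftarrow\hat h+\frac{\bar y-c^\top\hat h}{1+c^\top g}\,g$.

The constant $\varepsilon\in(0,1]$ is fixed in the analysis and depends only on $\mu$.

**Remark (Computational complexity).** Step 3 of `Estimate` is a linear program of size exponential in $d$. The *fast variant* of ENC instead returns $\hat h=\sum_i\tilde r_iu_i/\sqrt{\pi_i}$, which takes $O(d)$ operations per round in normalized coordinates. With $p$ moments, this loses only a factor $\sqrt p$ in one term (Proposition 3.3).

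### 3.2 Regret upper bound

We may assume $B>0$. We measure estimation errors by
$$\psi(x)=\sqrt{B^2+x^2}-B .$$
This loss is quadratic for small errors, like the regret of a greedy action. It is linear for large errors, so an outlier contributes only through its expected size.

The next lemma, proved in Appendix A, shows that one call to `Estimate` contracts this loss. The term $\Gamma$ accounts for clipped outliers.

**Lemma 3.1.** *Consider a call to `Estimate` with $n\ge\varepsilon^{-4}\sqrt{bT}$. For radial probes, assume also $n\ge\varepsilon^{-4}T/b^2$. Put $\Delta=\|\hat\theta-\theta\|$ and*
$$\Lambda=\underline\pi B+\frac{\sigma d}{\sqrt n},\qquad
\Gamma=\frac{\sigma L(n)\sqrt d}{n\sqrt{\underline\pi}}\ \text{ (tangent)},\qquad
\Gamma=\frac{\sigma L(n\underline\pi)}{n\underline\pi}\ \text{ (radial)}.$$
*Conditionally on the past, the call has expected regret at most $Cn(\psi(\Delta)+\Lambda)$, and*
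$$\mathbb E\,\psi(\|\hat h-h\|)\le C\big(\sqrt\varepsilon\,\psi(\Delta)+\Lambda/\sqrt\varepsilon+\Gamma\big).$$

**Theorem 3.2.** *Suppose $\mu=1-\|c\|_{A^{-1}}>0$. There are constants $\varepsilon$ and $C_\mu$, depending only on $\mu$, such that for all $b\in[d,T]$, all $\Phi$, all $\theta$ and all noise of level $\sigma$, ENC satisfies*
$$R_T\le C_\mu\Big(\sigma d\sqrt T+\sigma L(T)\sqrt{dT/b}+b\|\theta\|_A\Big).$$

**Proof.** Let $K$ be the first index with $n_K\ge T$, so that $n_K\le2\varepsilon^{-4}T$. Continue the interaction with zero noise after time $T$, until the end of epoch $K$. This can only increase the regret.

Let $\Delta_k$ be the error at the start of epoch $k$, and put $\ell_k=n_k\mathbb E\psi(\Delta_k)$. The warm-up has regret at most $4bB$ and gives $\mathbb E\Delta_0^2\le\sigma^2d^2/b$. Hence
$$\ell_0\le n_0\,\sigma d/\sqrt b\le2\varepsilon^{-4}\sigma d\sqrt T. \tag{3}$$

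In each epoch, $h$ is the projection of $\theta$ on $g^\perp$, so
$$\theta=h+\frac{(c+g)^\top\theta-c^\top h}{1+c^\top g}\,g .$$
Let $\bar z$ be the mean noise in step (b). Since $1+c^\top g\ge\mu$, we get $\Delta_{k+1}\le(\|\hat h-h\|+|\bar z|)/\mu$. By the properties of $\psi$ in Appendix A.1,
$$\psi(\Delta_{k+1})\le\mu^{-2}\big(\psi(\|\hat h-h\|)+|\bar z|\big),\qquad\mathbb E|\bar z|\le\sigma/\sqrt{n_k}.$$

Choose $\varepsilon$ so that $C\sqrt\varepsilon\mu^{-2}\le1/4$, with $C$ from Lemma 3.1. Then
$$\ell_{k+1}\le\tfrac12\ell_k+C_\mu H_k, \tag{4}$$
where
$$H_k=n_k(\Lambda+\Gamma)=bB\sqrt{n_k/T}+\sigma d\sqrt{n_k}+\sigma L(n_k)\sqrt{d/b}\,(n_kT)^{1/4}.$$

By Lemma 3.1 and inequality (5) in Appendix A.1, epoch $k$ has expected regret at most $C(\ell_k+H_k)$. Summing (4) gives
$$R_T\le4bB+C_\mu\Big(\ell_0+\sum_{k\le K}H_k\Big).$$
Since $H_{k+1}\ge2^{1/4}H_k$, the sum is at most $CH_K$. We conclude with (3) and $n_K\le2\varepsilon^{-4}T$. ∎

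The following refinements are proved in Appendix A.3.

**Proposition 3.3.**

1. *For $\Phi(x)=x^p$, Theorem 3.2 and Theorem 3.4 below hold for the fast variant, with the term $\sigma L(T)\sqrt{dT/b}$ multiplied by $\sqrt p$.*
2. *Let $\mu>0$, $T\ge d$ and $\Phi(x)=x^2$. Suppose the noise sequence is generated in advance, independently of the learner's random draws. Then both variants of ENC$(d)$ satisfy $R_T\le C_\mu(\sigma d\sqrt T+d\|\theta\|_A)$.*

### 3.3 Arbitrary centers

When the origin is not interior, $1+c^\top g$ can vanish and step (b) fails. We make two changes. First, set
$$n_0=\big\lceil\varepsilon^{-4}\max(\sqrt{bT},\,T/b^2)\big\rceil .$$
Second, replace step (b) by the call $\hat h'=$ `Estimate`$(\hat\theta,n_k,\text{radial})$ and the update $\hat\theta\leftarrow\hat\theta+\hat h+\hat h'$.

**Theorem 3.4.** *There is a universal $\varepsilon$ such that, on every ellipsoid and for all $b\in[d,T]$, $\Phi$, $\theta$ and $\sigma$, the modified algorithm satisfies*
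$$R_T\le C\Big(\sigma d\sqrt T+\sigma L(T)\sqrt{dT/b}+\sigma L(b)\,T/b+b\|\theta\|_A\Big).$$

**Proof.** Let $h$ and $h'$ be the projections of $\theta-\hat\theta$ on $g^\perp$ and $\mathbb Rg$. Then
$$\psi(\Delta_{k+1})\le2\psi(\|\hat h-h\|)+2\psi(\|\hat h'-h'\|).$$
Apply Lemma 3.1 to both calls. For a small universal $\varepsilon$, recursion (4) holds with a universal constant once we add to $H_k$ the radial term
$$\sigma L\big(b\sqrt{n_k/T}\big)\sqrt{n_kT}/b .$$
We still have $n_K\le CT$, so these terms sum to at most $C\sigma L(b)T/b$.

In place of (3), we have
$$\ell_0\le C\sigma\big(d\sqrt T+dT/b^{5/2}\big)\le C\sigma\big(d\sqrt T+L(b)T/b\big),$$
since $d\le b$ and $L(b)\ge1$. The rest of the proof is unchanged. ∎

Dividing $b$ by a constant changes the right-hand side of (1) by at most a constant factor. Theorems 2.1, 3.2 and 3.4 therefore prove (1).

**Corollary 3.5 ($p$ moments).** *Let $\Phi(x)=x^p$ and $T\ge50d^2$. The infimum of the $\rho$ for which $(\rho,\rho)$ is achievable is of order*
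$$d\sqrt T+d^{1/3}T^{(p+2)/(3p)}+\mathbf 1\{\mu\le0\}\,T^{p/(2p-1)} .$$
*The constants depend only on $p$ and, when $\mu>0$, on $\mu$. The fast variant attains this order.*

**Proof.** The inequality $T^{1/p}\sqrt{dT/b}\le b$ is equivalent to $b\ge d^{1/3}T^{(p+2)/(3p)}$. The inequality $Tb^{1/p-1}\le b$ is equivalent to $b\ge T^{p/(2p-1)}$. For the upper bound, take $b$ to be the largest of the three displayed terms, which lies in $[d,T]$.

For the lower bound we may assume $\rho\le T/50$. Apply Theorem 2.1 with $a=\rho$ and $b=\max(\rho,d)$. Its first inequality shows that $b$ is at most a constant multiple of $\rho$, and its other two inequalities give the remaining terms. ∎

**Corollary 3.6 (Subgaussian noise).** *On a centered ellipsoid, regret*
$$O\big(\sigma d\sqrt T+(d+\log(T)/d)\,\|\theta\|_A\big)$$
*is achievable without knowing $\sigma$. Conversely, suppose $(\lambda d\sqrt T,b)$ is achievable on some ellipsoid, with $\lambda\ge1$ and $b\ge d$. Then $b\ge\log(T)/(C\lambda^2d)$. If the origin is not interior, then also $b\ge\sqrt T/(C\lambda d)$.*

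**Proof.** Use Theorem 3.2 with $b=d+\log(T)/d$. If this exceeds $T$, use $R_T\le2TB$ instead. The converse is immediate if $b>T/50$, and otherwise follows by rearranging Theorem 2.1. ∎

## 4 Conclusion

We have determined the price of an unknown noise level for linear bandits on ellipsoids. It is governed by the size of the largest noise value and by the position of the origin. When the origin is interior, curvature lets the learner test its estimate cheaply throughout the horizon, and four moments suffice for $\sqrt T$ regret. Otherwise, the learner also faces the trade-off familiar from finite-armed bandits.

We have not determined how the constants behave as the origin approaches the boundary. Noise with infinite variance is also left open, as is a polynomial-time algorithm that attains (1) for subgaussian noise.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
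- J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT, 2019.
- Y. Deshpande and A. Montanari. Linear bandits in high dimension and recommendation systems. Allerton, 2012. arXiv:1301.1722.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.
- S. Gales, S. Sethuraman and K.-S. Jun. Norm-agnostic linear bandits. AISTATS, 2022.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
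- G. Genalti, L. Marsigli, N. Gatti and A. M. Metelli. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. COLT, 2024.
- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2027.
- H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed bandits. *JMLR*, 2023.
- K.-S. Jun and J. Kim. Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. ICML, 2024.
- T. Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. NeurIPS, 2017.
- E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 1977.
- G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 2019.
- J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. arXiv:2402.12042, 2024.
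- H. Shao, X. Yu, I. King and M. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS, 2018.
- A. Tajdini, J. Scarlett and K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. 2025.
- K. Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.
- R. Zhang, H. Hadiji and R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. COLT, 2025. arXiv:2502.17175.
- H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. COLT, 2023.
- Y. Zhu, J. Duchi and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## Appendix A Proofs for Section 3

### A.1 Technical facts

The function $\psi$ is increasing, convex and 1-Lipschitz. The function $F(y)=\psi(\sqrt y)$ is concave with $F(0)=0$, hence subadditive. It follows that
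$$\psi(\lambda x)\le\max(\lambda,\lambda^2)\,\psi(x),\qquad\psi(x+y)\le2\psi(x)+2\psi(y).$$
Directly from the definition,
$$\tfrac13\min(x,x^2/B)\le\psi(x)\le\min(x,x^2/B),\qquad x\le B+\psi(x).$$
In particular, $x>B/2$ implies $x\le6\psi(x)$ and $B\le12\psi(x)$.

For nonzero vectors, $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$. With $\Delta=\|\hat\theta-\theta\|$, this gives
$$\mathrm{gap}_\theta(c+g)=\tfrac B2\|g-\theta/B\|^2\le2\min(B,\Delta^2/B)\le6\psi(\Delta). \tag{5}$$
The bound also holds when $\hat\theta=0$, since then $\Delta=B$.

Finally, a square-integrable martingale in $\mathbb R^N$ with $M_0=0$ satisfies Nemirovski's inequality:
$$\mathbb E\|M_n\|_\infty^2\le C\log(2N)\sum_{i\le n}\mathbb E\|M_i-M_{i-1}\|_\infty^2 . \tag{6}$$
To see this, take $q=2+\log N$ and iterate the inequality
$$\|x+y\|_q^2\le\|x\|_q^2+y^\top\nabla\|\cdot\|_q^2(x)+(q-1)\|y\|_q^2,$$
which holds for $q\ge2$ (Dümbgen et al., 2010).

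### A.2 Proof of Lemma 3.1

We condition on the history before the call. Write $\mathbb E_{i-1}$ for expectation given also the first $i-1$ probes. Let $\bar z_i$ be the half-difference of the two noise values in probe $i$, and let $\mathbf 1_i$ indicate that a radial probe is played. Then $r_i=s_i+\zeta_i$, where
$$\text{tangent:}\quad s_i=\frac mn\sqrt{\pi_i}\,u_i^\top h,\qquad\zeta_i=\frac mn\bar z_i,$$
$$\text{radial:}\quad s_i=\frac{\mathbf 1_i\,u_i^\top h}{n\sqrt{\pi_i}},\qquad\zeta_i=\frac{\mathbf 1_i\,\bar z_i}{n\sqrt{\pi_i}} .$$
Given the past and the random draws of probe $i$, the variable $\bar z_i$ is centered. By convexity it has level $\sigma$.

The intensities satisfy $\underline\pi\le\pi_1\le\dots\le\pi_n$. The assumptions on $n$ give
$$\frac mn\le\frac bn\le\varepsilon^4,\qquad\Big(\frac bn\Big)^{3/2}\le\underline\pi\le\varepsilon^2,\qquad n\underline\pi\ge\varepsilon^{-2}\ \text{ for radial probes}. \tag{7}$$

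**Step 1: the final scale.** We claim that
$$\mathbb Ew_n\le C(\varepsilon\psi(\Delta)+\Lambda). \tag{8}$$
View $s$ and $\zeta$ as vectors in $\mathbb R^n$, so that $w_n\le w_0+\|s\|+\|\zeta\|$. We have
$$w_0\le\underline\pi(B+\Delta)\le2\underline\pi B+\varepsilon\psi(\Delta),\qquad\mathbb E\|\zeta\|^2\le\sigma^2d^2/n .$$
It remains to bound $\|s\|$.

For radial probes, $\mathbb E\|s\|^2\le\Delta^2/n$. By (7), and by considering $\Delta\le B$ and $\Delta>B$ separately,
$$\mathbb E\|s\|\le\varepsilon\sqrt{\underline\pi}\,\Delta\le\varepsilon\big(\underline\pi B+3\psi(\Delta)\big).$$

For tangent probes, $\|s\|\le\sqrt{\pi_n}\,S$, where
$$S^2=\frac{m^2}{n^2}\sum_i(u_i^\top h)^2,\qquad \mathbb ES^2=\frac mn\|h\|^2\le\varepsilon^2\Delta^2 .$$
If $\Delta>B/2$, then $\mathbb E\|s\|\le\varepsilon\Delta\le6\varepsilon\psi(\Delta)$. If $\Delta\le B/2$, then $\hat B\ge B/2$ and $\pi_n\le2w_n/B$, so $\|s\|\le w_n/2+S^2/B$. We move $w_n/2$ to the left-hand side and use $\mathbb ES^2/B\le3\varepsilon^2\psi(\Delta)$. This proves (8).

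**Step 2: regret of the call.** A tangent probe has regret at most $2\,\mathrm{gap}_\theta(c+g)+2\pi_iB$. A radial probe has conditional expected regret $2\pi_iB$. The same two cases for $\Delta$ give $\pi_iB\le2w_n+12\psi(\Delta)$. The first claim of the lemma now follows from (5) and (8).

**Step 3: decomposition of the error.** For a unit vector $f\in V$, we have $\mathbb E(u^\top f)^2=1/m$ and $\mathbb E(u^\top f)^4\le3/m^2$. Hölder's inequality gives $\kappa\ge1/\sqrt{3m}$, so
$$\|\varphi(u)\|_\infty\le\sqrt{3/m}. \tag{9}$$
By symmetry, $\mathbb E[\operatorname{sign}(u^\top f)\,u]=\kappa f$. Hence, for both types of probe,
$$\mathbb E_{i-1}[r_i\varphi(u_i)]/\sqrt{\pi_i}=Jh/n .$$

Let $\chi_i=r_i-\tilde r_i$ and $\beta_i=\mathbb E_{i-1}[\chi_i\varphi(u_i)]/\sqrt{\pi_i}$. Let $M$ be the martingale obtained by centering the summands of $G$. Then $G-Jh=M_n-\sum_i\beta_i$. The net satisfies $\|v\|\le2\|Jv\|_\infty$ on $V$, so the definition of $\hat h$ gives
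$$\|\hat h-h\|\le4\|G-Jh\|_\infty\le4\|M_n\|_\infty+4\sum_i\|\beta_i\|_\infty. \tag{10}$$

**Step 4: the martingale.** Suppose $\hat B>0$. Since $|\tilde r_j|\le\min(|r_j|,2w_{j-1})$,
$$\tilde r_j^2\le w_j^2-w_{j-1}^2,\qquad\frac{\tilde r_j^2}{w_{j-1}}\le4(w_j-w_{j-1}),\qquad\frac1{\pi_j}\le1+\frac{\hat B}{w_{j-1}} .$$
Telescoping over $j<i$ and using $|\tilde r_i|\le2w_{i-1}$ for the last term, we obtain
$$\sum_{j\le i}\tilde r_j^2/\pi_j\le8\big(w_{i-1}^2+\hat Bw_{i-1}\big).$$
This also holds when $\hat B=0$, since then every $\pi_j$ equals 1.

In (6), the factor $\log(2|\mathcal N|)\le Cm$ cancels the factor $1/m$ from (9). Thus $\mathbb E\|M_\tau\|_\infty^2\le\mathbb EQ_\tau$ for every stopping time $\tau\le n$, where
$$Q_0=0,\qquad Q_i=C\big(w_{i-1}^2+\hat Bw_{i-1}\big).$$

We now use a stopping argument of Burkholder (1973) and Lenglart (1977). The process $Q$ is predictable and nondecreasing, so $\tau=\max\{i\le n:Q_i\le x\}$ is a stopping time for each $x>0$. Therefore
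$$\mathbb E\min(\|M_n\|_\infty^2,x)\le\mathbb EQ_\tau+x\,\mathbb P(Q_n>x)\le2\,\mathbb E\min(Q_n,x).$$
Since $F(y)=\int_0^\infty\min(y,x)\,|F''(x)|\,dx$, integration gives $\mathbb E\psi(\|M_n\|_\infty)\le2\,\mathbb EF(Q_n)$.

By subadditivity, $\hat B\le B+\Delta$ and $\sqrt{w_n\Delta}\le w_n/\sqrt\varepsilon+\sqrt\varepsilon\Delta$,
$$F(Q_n)\le C\Big(\psi(w_n)+\psi(\sqrt{w_nB})+\psi(\sqrt{w_n\Delta})\Big)\le C\Big(\frac{w_n}{\sqrt\varepsilon}+\sqrt\varepsilon\,\psi(\Delta)\Big).$$
Together with (8), this yields
$$\mathbb E\psi(\|M_n\|_\infty)\le C\big(\sqrt\varepsilon\,\psi(\Delta)+\Lambda/\sqrt\varepsilon\big). \tag{11}$$

**Step 5: the clipping bias.** Call index $i$ *clipped* if $\chi_i\ne0$. At such an index, $w_i\ge|r_i|>2w_{i-1}$. Hence both $w_i$ and $|r_i|$ more than double from one clipped index to the next. Put
$$X_i=\frac{\min(|\chi_i|,2|s_i|)}{\sqrt{\pi_i}},\qquad Y_i=\frac{|\chi_i|\,\mathbf 1\{|\chi_i|>2|s_i|\}}{\sqrt{\pi_i}} .$$
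By (9), $\sum_i\|\beta_i\|_\infty\le\sqrt3\,(U_1+U_2+U_3)$, where
$$U_1=\sum_{i:\pi_i<1}\mathbb E_{i-1}X_i,\qquad U_2=\sum_{i:\pi_i=1}\mathbb E_{i-1}X_i,\qquad U_3=\frac1{\sqrt m}\sum_i\mathbb E_{i-1}Y_i .$$

*The term $U_1$.* The $j$-th clipped index with $\pi_i<1$ has $\pi_i\ge2^{j-1}\underline\pi$.

- For tangent probes, there are at most $1+\log_2(1/\underline\pi)\le1+\frac32\log_2(n/b)$ such indices, and each has $X_i\le2\Delta b/n$.
- For radial probes, $X_i\le2\Delta/(n\pi_i)$, and these bounds sum to at most $4\Delta/(n\underline\pi)$.

In both cases, (7) shows that $X_i'=X_i\mathbf 1\{\pi_i<1\}$ satisfies $\sum_iX_i'\le C\varepsilon\Delta$ almost surely. Garsia's (1973) energy argument then gives
$$\mathbb EU_1^2\le2\,\mathbb E\sum_i(\mathbb E_{i-1}X'_i)\sum_{j\ge i}X'_j\le2(C\varepsilon\Delta)^2 .$$
By concavity of $F$, it follows that $\mathbb E\psi(U_1)\le C\varepsilon\psi(\Delta)$.

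*The term $U_2$.* The sum of $|r_i|$ over clipped indices is at most twice its last term. Hence $\mathbb EU_2\le2\,\mathbb Ew_n$.

*The term $U_3$.* If $Y_i>0$, then $i$ is clipped and $|r_i|>2|s_i|$, so $|r_i|\le2|\zeta_i|$. The doubling property gives
$$\sum_iY_i\le4\max_i|\zeta_i|/\sqrt{\underline\pi}.$$
For tangent probes, $\mathbb E\max_i|\zeta_i|\le(m/n)\,\sigma L(n)$, so $\mathbb EU_3\le4\Gamma$.

For radial probes, write $|\zeta_i|/\sqrt{\underline\pi}=Z_i/(n\underline\pi)$, with $Z_i=\mathbf 1_i\sqrt{\underline\pi/\pi_i}\,|\bar z_i|$. Since $\Phi(\lambda x)\le\lambda^2\Phi(x)$ for $\lambda\le1$,
$$\mathbb E_{i-1}\Phi(Z_i/\sigma)\le\pi_i\cdot\underline\pi/\pi_i=\underline\pi .$$
Jensen's inequality gives $\mathbb E\max_iZ_i\le\sigma L(n\underline\pi)$, and again $\mathbb EU_3\le4\Gamma$.

**Step 6: conclusion.** By (10) and the properties of $\psi$,
$$\psi(\|\hat h-h\|)\le C\big(\psi(\|M_n\|_\infty)+\psi(U_1)+U_2+U_3\big).$$
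Taking expectations and using (8), (11) and Step 5 proves the lemma. ∎

### A.3 Proof of Proposition 3.3

**Part 1.** For radial probes the two variants coincide. For tangent probes, repeat Appendix A.2 with $\varphi(u)=u$, with $J$ the identity, and with the Euclidean norm. Orthogonality of martingale increments replaces (6), and the bounds on $U_1$ and $U_2$ are unchanged.

Only $U_3$ needs a new argument. Let $f_i\in V$ be a predictable unit vector with $f_i^\top\beta_i=\|\beta_i\|$. Then
$$\|\beta_i\|\le\mathbb E_{i-1}\big[X_i+Y_i|f_i^\top u_i|\big].$$
The numbers $|r_i|^{1/2}$ grow geometrically along clipped indices, so
$$\sqrt{\underline\pi}\sum_iY_i|f_i^\top u_i|\le C\Big(\max_i|\zeta_i|\Big)^{1/2}\Big(\max_i|\zeta_i|(f_i^\top u_i)^2\Big)^{1/2}.$$

Comparison with Gaussian moments gives $\mathbb E_{i-1}|f_i^\top u_i|^{2p}\le(2p/m)^p$. The moment bound on $\bar z_i$ holds conditionally on $u_i$. The two maxima therefore have expectations at most $(m/n)\sigma n^{1/p}$ and $(2p/n)\sigma n^{1/p}$. By Cauchy–Schwarz,
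$$\mathbb E\sum_iY_i|f_i^\top u_i|\le C\sqrt p\,\Gamma .$$
So Lemma 3.1 holds with $\sqrt p\,\Gamma$ in place of $\Gamma$ for tangent probes, which proves the claim.

**Part 2.** Only tangent probes are used, and now $u_i$ is independent of $\zeta_i$ given the past. Write $\chi_i=\chi(\zeta_i+s_i)$, where $\chi$ is a predictable 1-Lipschitz function. Both $s_i$ and $\varphi(u_i)$ are odd in $u_i$, so
$$\sqrt{\pi_i}\,\beta_i=\tfrac12\,\mathbb E_{i-1}\big[\big(\chi(\zeta_i+s_i)-\chi(\zeta_i-s_i)\big)\varphi(u_i)\big].$$
The absolute value of the difference is at most
$$\min\big(2|s_i|,|\chi(\zeta_i+s_i)|\big)+\min\big(2|s_i|,|\chi(\zeta_i-s_i)|\big),$$
and these two terms have the same conditional law. In either variant, the norm of $\beta_i$ is thus at most $\sqrt3\,\mathbb E_{i-1}X_i$. The term $U_3$ disappears, and Lemma 3.1 holds with $\Gamma=0$. The proof of Theorem 3.2 with $b=d$ gives the result. ∎

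## Appendix B Proof of Proposition 2.4

Assume $B>0$. Perform sweeps as in Section 3.1, and let $S_j=j\theta+M_j$ be the sum of the first $j$ returned vectors. Let $N$ be the first $j\ge1$ with $\|S_j\|\ge\sigma\sqrt T$, capped at $\lceil T/(2d)\rceil$. Play $c+S_N/\|S_N\|$ in all remaining rounds. For the analysis, extend the noise by zeros after time $T$.

The process $M$ is a martingale. Given the past, each increment has uncorrelated coordinates with variances at most $\sigma^2/2$. Hence $\mathbb E\|M_N\|^2\le d\sigma^2\,\mathbb EN/2$.

The sweeps cost at most $2dB\,\mathbb EN$. If any round remains, then $\|S_N\|\ge\sigma\sqrt T$, and each such round has regret
$$\frac B2\Big\|\frac{S_N}{\|S_N\|}-\frac\theta B\Big\|^2\le\frac{2B\|M_N\|^2}{\sigma^2T}.$$
Therefore $R_T\le3dB\,\mathbb EN$.

Put $f=\theta/B$. By optional stopping and $\|S_{N-1}\|\le\sigma\sqrt T$,
$$B\,\mathbb EN=\mathbb Ef^\top S_N\le\sigma\sqrt T+B+\Big(\mathbb E\sum_{j\le T}\big(f^\top(M_j-M_{j-1})\big)^2\Big)^{1/2}\le2\sigma\sqrt T+B .$$
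This gives $R_T\le6\sigma d\sqrt T+3dB$. ∎
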